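# The price of prompting: optimal refinement methods for weak to strong generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Label refinement aligns a strong model by prompting it with weak labels and training on its answers. Somerstep et al. (2025) showed that refinement has irreducible error under latent concept shift, while an impractical deconvolution oracle does not. They asked for a method with the advantages of both. We study what prompting alone can achieve, for any number of concepts. Refining repeatedly and weighting the rounds with signs removes the error caused by confusion between concepts, using essentially as few weak labels as an oracle. The price is paid in prompts. If the weak labels see the shift with strength $\gamma$, the optimal number of prompts for excess risk $\epsilon$ is $\epsilon^{-\pi/(2\arctan\sqrt\gamma)}$, up to logarithms. If they see every concept with strength $\gamma$, the parametric cost $\epsilon^{-2}$ is attainable, again up to logarithms, if and only if $\gamma\ge1/2$. The lower bounds hold for all adaptive procedures, including those that use long contexts and exact likelihoods.

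## 1 Introduction

Weak to strong generalization asks whether a capable model can be aligned by a less capable teacher (Burns et al., 2023). One practical approach is *label refinement*: show the teacher's labels to the strong model and let it write better ones (Somerstep et al., 2024; Yang et al., 2024).

Somerstep et al. (2025) analyze this approach when the base model is a mixture over latent concepts and alignment changes the mixing weights. They prove that weak training and refinement are inconsistent. They also give a consistent oracle, which fits the entire latent mixture by maximum likelihood. Their closing problem is to obtain such guarantees from a method that can be run on a language model.

We make this problem precise through two requirements.

1. The method may use the base model only by prompting it.
2. Its budget may not depend on the number of concepts, which for a language model is unknown and presumably enormous.

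The error of refinement has two sources. One is *confusion*: a weak label does not determine its concept, so the refined label sometimes comes from the wrong one. The other is *drift*: the teacher's labels may differ from the weak labels that the base model expects. Without a model of the teacher, drift cannot be removed by any method, and our guarantees degrade with it at nearly the optimal rate. Confusion can be removed, at a cost governed by the spectrum of the confusion matrix.

**Theorem 1.1 (informal).** *Suppose there is no drift, let $\epsilon$ be the desired excess risk, and ignore logarithmic factors.*

1. *Every rule that outputs refined labels has irreducible error in the worst case. Signed weights remove this error, using $\epsilon^{-2}$ weak labels.*
2. *Suppose that, up to a negligible remainder, the concept shift lies in eigenspaces of the confusion matrix with eigenvalues at least $\gamma$. For every $\gamma\in(0,1)$, the optimal number of prompts is $\epsilon^{-\alpha_S(\gamma)}$, where*
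$$\alpha_S(\gamma)=\frac{\pi}{2\arctan\sqrt\gamma}.$$
3. *Suppose that all eigenvalues are at least $\gamma$. Then $\epsilon^{-\alpha_C(\gamma)}$ prompts suffice, where*
$$\alpha_C(\gamma)=\max\Big\{2,\ \frac{\pi}{2\arcsin\sqrt\gamma}\Big\}.$$
*This is optimal when $\gamma\ge1/2$ or $1/\gamma$ is an integer. For every $\gamma<1/2$, the exponent $2$ is unattainable.*

| $\gamma$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|
| only the shift is visible, $\alpha_S$ | 2.55… | 3 | 3.38… |
| all concepts are visible, $\alpha_C$ | 2 | 2.55… | 3 |

*Table 1: Optimal exponents of $1/\epsilon$ in the number of prompts.*

Prompting can therefore match an oracle's use of supervision, but a weaker teacher must be paid for with a higher power of $1/\epsilon$ in calls to the strong model.

### 1.1 Related work

**Weak to Strong Generalization/Superalignment:** Most theory concerns training directly on weak labels (Lang et al., 2024; Charikar et al., 2024; Awano and Suzuki, 2026). The closest works are Somerstep et al. (2024, 2025), whose framework builds on Xie et al. (2022). The first proves that in-context refinement succeeds when the target is a single concept in a mixture of linear regressions. The second expresses the bias of refinement through the confusion matrix. Their negative results concern specific estimators, whereas ours cover every use of prompts.

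**Transfer Learning and Corrupted Labels:** Inverting a confusion matrix is standard under label shift and latent subgroup shift (Lipton et al., 2018; Alabdulmohsin et al., 2023). Signed losses are standard for label noise (Natarajan et al., 2013; van Rooyen and Williamson, 2018). These methods know or estimate the matrix, which our second requirement excludes. The idea of reapplying noise and extrapolating backwards is SIMEX (Cook and Stefanski, 1994; Küchenhoff et al., 2006). Cui and Liu (2025) use signed combinations of black-box samples to reduce a different bias, that of an empirical prior.

**Local Algorithms and Population Recovery:** Solving linear systems by random walks goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Andoni et al. (2019) show that local solvers are efficient for well-conditioned diagonally dominant matrices, but not for general positive definite ones. Our case $\gamma\ge1/2$ is diagonally dominant. The combination of duality and complex analysis comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), where the channel is known and the samples are independent. Reducing adaptive queries to the exploration of a tree is a familiar device, studied systematically by Azarmehr et al. (2026). The main new ingredient here is a latent concept model in which no adaptive strategy improves on polynomial extrapolation by more than logarithmic factors.

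## 2 Set Up: Latent concept transfer through prompts

There is a query $X$, an unobserved concept $k\in[K]$, a strong label $Y$, and a weak label $Z$ (written $Y'$ by Somerstep et al.). The source $P$ describes the base model. The target $Q$ describes the aligned model and the teacher.

**Goal:** We are given a finite set $\mathcal F$ of at least two losses $f(x,y)\in[-1,1]$, one for each candidate student. Let $R(f)=\mathbb E_Qf(X,Y)$. A procedure *has accuracy $\epsilon$* if, with probability at least $2/3$, it returns $\hat f$ with $R(\hat f)\le\min_{\mathcal F}R+\epsilon$.

**Assumption 2.1 (latent concept shift).** We have $P_X=Q_X$, $p(k|x)>0$, and
$$p(k,y,z|x)=p(k|x)\,p(y|x,k)\,p(z|x,k),\qquad q(k,y,z|x)=q(k|x)\,p(y|x,k)\,q(z|x,k).$$
For a fixed $W\ge2$, $q(k|x)\le Wp(k|x)$ and $q(z|x)\le Wp(z|x)$.

No parametric form is assumed. The last inequality follows from the preceding one when $q(z|x,k)=p(z|x,k)$.

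**Assumption 2.2 (prompt access).** A prompt is a query $x$ together with a finite, possibly empty, list $v$ of weak and strong labels. Its likelihood is $p(v|x)=\sum_kp(k|x)\prod_ip(v_i|x,k)$. Two calls are available.

- $\texttt{Sample}(x,v)$ returns $(Y,Z)\sim\sum_kp(k|x,v)\,p(y|x,k)\,p(z|x,k)$, or a failure symbol if $p(v|x)=0$.
- $\texttt{Score}(x,v)$ returns $p(v|x)$.

Thus the base model can improve a weak label and can also imitate one. This combines two forms of access considered by Somerstep et al. (2025): conditioning on weak labels and sampling weak labels from $P$.

A *procedure* is any randomized adaptive algorithm that receives $m$ independent pairs $(X,Z)\sim Q$ and makes such calls. The number $m$, the number of calls and the prompt lengths must have finite bounds that do not depend on $(P,Q)$. Computation is unrestricted.

The *confusion matrix* and the *concept shift* are
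$$C_x(k,k')=\int p(z|x,k)\,p(k'|x,z)\,dz,\qquad w_x(k)=\frac{q(k|x)}{p(k|x)}.$$
Norms and adjoints are taken in $L^2(P(\cdot|x))$, and we drop $x$ when it is fixed. Put $(Ag)(z)=\sum_kp(k|z)g(k)$. Then $C=A^*A$, so $C$ is a self-adjoint Markov matrix with spectrum in $[0,1]$. Its eigenvalues are the squared canonical correlations between the concept and the weak label.

Let $\bar q(z|x)=\sum_kq(k|x)p(z|x,k)$, and define
$$\mathrm{drift}^2=\mathbb E_X\int\frac{(q(z|X)-\bar q(z|X))^2}{p(z|X)}\,dz,\qquad \mathrm{leak}(\gamma)^2=\mathbb E_X\big\|\mathbf 1_{[0,\gamma)}(C_X)\,w_X\big\|^2 .$$
The second quantity measures the part of the shift that the weak labels see with strength below $\gamma$.

**Definition 2.3.** The *shift-visible* class $\mathcal S(\gamma,\delta)$ consists of the models with $\mathrm{drift}\le\delta$ and $\mathrm{leak}(\gamma)\le\delta$. The *concept-visible* class $\mathcal C(\gamma,\delta)$ consists of those with $\mathrm{drift}\le\delta$ and $C_x\succeq\gamma I$ for all $x$.

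In the first class, the strong model may draw many distinctions that the teacher cannot.

**Example 2.4.** Suppose the densities $p(\cdot|x,k)$ of the weak label are linearly independent for almost every $x$. This holds for a Gaussian mixture of distinct linear regressions when $X$ has a density. Then $C_x\succ0$, and $\mathrm{leak}(\gamma)\to0$ as $\gamma\to0$ by dominated convergence.

**Example 2.5.** Suppose each weak label narrows the concept to a shortlist of $r$ equally likely candidates, as with partial labels (Cour et al., 2011). Then $C=\frac1rI+(1-\frac1r)M$, where $M$ moves to another member of the shortlist. If $M\succeq0$, then $C\succeq I/r$.

Throughout, $\tilde O$ and $\tilde\Omega$ hide constants and powers of $\log(1/\epsilon)$ that depend only on $\gamma$ and $W$. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients. All proofs are in Appendix A.

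## 3 Weak to strong generalization strategies

### 3.1 Label refinement

Refining one label at a time produces $q_{\rm re}(y|x)=\int p(y|x,z)q(z|x)\,dz$. As a generator of labels, this rule is already within a factor four of the best possible.

**Proposition 3.1.** *Let $0<\gamma<1$. On $\mathcal C(\gamma,0)$ we have $\mathrm{TV}(q_{\rm re}(\cdot|x),q(\cdot|x))\le1-\gamma$. Conversely, fix $m$ and any randomized rule that is given $P$ and $m$ teacher pairs and outputs a label. There is a model in $\mathcal C(\gamma,0)$, with a single query, on which the law of that label is at total variation distance at least $(1-\gamma)/4$ from the target.*

We will therefore correct the training loss rather than the labels. The benchmark is an oracle that knows the whole source model.

**Proposition 3.2.** *Let $\epsilon\le1/2$ and $0<\delta\le\sqrt\gamma$. Even if $P$ is known, accuracy $\epsilon$ on $\mathcal C(\gamma,0)$ requires $m=\Omega(1/(\gamma\epsilon^2))$, and accuracy $\delta/\sqrt\gamma$ on $\mathcal C(\gamma,\delta)$ is impossible for every $m$.*

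The oracle of Somerstep et al. (2025) avoids the second limit because it knows a parametric family containing the teacher's components.

### 3.2 Extrapolated refinement

Refinement applies the confusion matrix once. We cannot undo this step, but we can repeat it by having the model imitate the weak label and then refine its own imitation. For example, giving the first two rounds the weights $2$ and $-1$ changes the bias operator from $I-C$ to $(I-C)^2$.

> **Algorithm 1: Extrapolated refinement**
>
> **Require:** teacher pairs $(x_i,z_i)_{i\le m}$, a polynomial $h(t)=\sum_{j<D}h_jt^j$, and a number $N$ of runs per pair.
>
> 1. Start each run on $(x_i,z_i)$ with $Z_0=z_i$.
> 2. For $j=0,\dots,D-1$, draw $(Y_j,Z_{j+1})\gets\texttt{Sample}(x_i,(Z_j))$ and record $(x_i,Y_j)$ with weight $h_j/(mN)$.
> 3. Return $\hat R(f)$, the weighted sum of $f$ over all records.

The records do not depend on $f$, so one data set serves every student.

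**Proposition 3.3.** *Let $F(\lambda)=1-\lambda h(\lambda)$, and suppose $\sqrt\lambda\,|h(\lambda)|\le\Gamma$ on the spectrum of every $C_x$. For $|f|\le1$,*
$$|\mathbb E\hat R(f)-R(f)|\le\mathbb E_X\|F(C_X)w_X\|+\Gamma\cdot\mathrm{drift},\qquad \operatorname{Var}\hat R(f)\le\frac{W\Gamma^2}{m}+\frac{\|h\|_1^2}{mN}.$$

Large weights thus cost extra prompts, but not extra weak labels. We want $F(0)=1$, with $F$ small on $[\gamma,1]$ and with small coefficients. The next lemma solves this problem up to a logarithm.

For $-1<t_0\le0\le t_1<1$ with $t_0<t_1$, put
$$\rho=\frac{t_1-t_0}{1-t_0t_1},\qquad\beta(t_0,t_1)=\frac4\pi\arctan\sqrt\rho .$$
This is the classical harmonic measure, seen from $t_0$, of the unit circle in the disc slit along $[t_1,1]$.

**Lemma 3.4.** *Write $\beta=\beta(t_0,t_1)$.*

*(a) For $\epsilon\in(0,1/2)$ there is a real polynomial $F$ of degree $O(\log^2(1/\epsilon))$ with*
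$$F(t_0)=1,\qquad \max_{[t_1,1]}|F|\le\epsilon,\qquad\max_{[t_0,1]}|F|\le2,\qquad\|F\|_1=O\big(\epsilon^{1-1/\beta}\log(1/\epsilon)\big).$$
*The implied constants depend only on $t_0,t_1$.*

*(b) Every polynomial satisfies $|F(t_0)|\le(\max_{[t_1,1]}|F|)^{1-\beta}(\max_{|t|=1}|F|)^{\beta}$.*

### 3.3 Extrapolation with concept comparison

If $C\succeq\gamma I$, each round keeps its concept with probability at least $\gamma$. Discounting these rounds improves the exponent. Assume $\gamma\le1/2$, decreasing it if necessary. Then
$$M=\frac{C-\gamma I}{1-\gamma}$$
is a Markov matrix with spectrum in $[0,1]$. We extrapolate along $M$ instead of $C$, using two tools.

A *thread* opened on $z$ is a prompt that begins as $(z)$. To draw from it, call $\texttt{Sample}$ and append the output. By the chain rule, the outputs behave exactly as if one concept $k\sim p(k|z)$ had been drawn and then used for all of them independently. We call $k$ the thread's concept.

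To *compare* two threads, draw a list $v$ of $\ell$ fresh weak labels from the first, and two such lists $v',v''$ from the second. Use $\texttt{Score}$ to answer "same" exactly when
$$\frac{p(v,v'')}{p(v)}\ge\frac12\cdot\frac{p(v',v'')}{p(v')}.$$

**Lemma 3.5.** *Suppose $C\succeq\gamma I$, $\ell$ is even, and each thread's concept has marginal law at most $W'p(k)$. The comparison errs with probability at most $20W'(1+\ell/\gamma)e^{-\gamma^2\ell/4}$.*

The bound depends neither on $K$ nor on the smallest prior weight.

> **Algorithm 2: Extrapolated refinement with comparisons**
>
> Proceed as in Algorithm 1, but start each run by opening a thread on $z_i$ and setting $\omega_0=1$. Let $B=4D^2$. For $j=0,\dots,D-1$:
>
> 1. Draw $Y_j$ from the current thread and record it with weight $h_j\omega_j/(mN)$.
> 2. Draw $B$ weak labels from the current thread and open a new thread on each. Compare each with the current thread. Let $\hat c$ be the fraction judged the same.
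> 3. Give signed mass $(\hat c-\gamma)/(1-\gamma)$ to the current thread, and mass $1/(B(1-\gamma))$ to each thread judged different. Let $\Lambda$ be the total absolute mass.
> 4. Choose the next current thread with probability proportional to its absolute mass. Set $\omega_{j+1}=\pm\Lambda\omega_j$, using the sign of that mass.

To choose a student, run either algorithm on $O(\log|\mathcal F|)$ independent batches and minimize the median of $\hat R(f)$.

## 4 Optimality under prompt access

**Theorem 4.1 (visible shift).** *Fix $\gamma\in(0,1)$.*

1. *On $\mathcal S(\gamma,\delta)$, Algorithm 1 attains accuracy $\epsilon+\tilde O(\delta)$ with $\tilde O(\epsilon^{-2}\log|\mathcal F|)$ weak labels and $\tilde O(\epsilon^{-\alpha_S(\gamma)}\log|\mathcal F|)$ calls.*
2. *There is a fixed pair of losses for which every procedure with accuracy $\epsilon$ on $\mathcal S(\gamma,\epsilon^2)$ needs $\tilde\Omega(\epsilon^{-\alpha_S(\gamma)})$ calls.*

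Algorithm 1 only samples, and each of its prompts contains a single weak label. Long contexts, likelihoods and additional supervision cannot improve its exponent. Letting $\gamma,\epsilon\to0$ and the number of batches grow also makes it consistent for every drift-free model in Example 2.4, without estimating any mixture component.

**Theorem 4.2 (visible concepts).** *Fix $\gamma\in(0,1]$.*

1. *On $\mathcal C(\gamma,\delta)$, Algorithm 2 attains accuracy $\epsilon+6\delta/\sqrt\gamma$ with $O(W\gamma^{-1}\epsilon^{-2}\log|\mathcal F|)$ weak labels and $\tilde O(\epsilon^{-\alpha_C(\gamma)}\log|\mathcal F|)$ calls. Its prompts have length $\tilde O(1)$.*
2. *There is a fixed pair of losses for which every procedure with accuracy $\epsilon$ on $\mathcal C(\gamma,0)$ needs $\tilde\Omega(\epsilon^{-\underline\alpha(\gamma)})$ calls. The exponent satisfies $\underline\alpha(\gamma)=\alpha_C(\gamma)$ if $\gamma\ge1/2$ or $1/\gamma\in\mathbb N$. For all $\gamma<1/2$, it satisfies $\underline\alpha(\gamma)>2$ and $\underline\alpha(\gamma)\ge\alpha_C(\gamma)-O(\sqrt\gamma)$.*

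For fixed $W$ and $|\mathcal F|$, both the number of weak labels and the drift term in part 1 match Proposition 3.2 up to constants.

### 4.1 The hard models

Both lower bounds come from a weighted version of Example 2.5. A weak label stands for a shortlist of $r$ concepts, with posterior weights $a$. Each concept has a hidden Gaussian type, and types in a shortlist are correlated.

We choose the correlations so that the shift has a noticeable effect on the target risk but almost no effect on any single generated label. Gaussianity prevents adaptive prompting from amplifying these small effects. Splitting the weak labels into pieces of equal probability makes their likelihoods uninformative.

**Proposition 4.3.** *Let $a\in\mathbb R^r$ be a positive probability vector. Let $G$ be a correlation matrix with nonnegative entries and $Ga=(1+\kappa)a$, and let $t_1\in[0,1)$. Put $\beta=\beta(-1/\kappa,t_1)$ if $\kappa>1$, and $\beta=1$ otherwise.*

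*There are an absolute constant $n_0$ and a fixed pair of losses with the following property. For $n\ge\max(n_0,r)$, every procedure making at most $n$ calls to $\texttt{Sample}$ fails to have accuracy*
$$\epsilon_n=\frac{n^{-\beta/2}}{100\,r^{3/2}\log n}$$
*on some finite model with one query, no drift and $W=2$, which satisfies*
$$C\succeq\|a\|_2^2\,I,\qquad \mathrm{leak}\big(\|a\|_2^2(1+\kappa t_1)\big)\le2e^{-(\log n)^2/4}.$$

The number of weak labels, the number of $\texttt{Score}$ calls and the prompt lengths may have any finite bounds. Since there is only one query, allowing in-context examples from several queries would not help.

## 5 Conclusion

The confusion error of refinement can be removed by prompting, without recovering the latent mixture and with nearly the oracle's number of weak labels. When only the shift is visible, the optimal exponent of the number of prompts is $\pi/(2\arctan\sqrt\gamma)$. When all concepts are visible, the parametric exponent is attainable exactly when $\gamma\ge1/2$.

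These results have limits. They treat the base model as exactly Bayesian, and we have not tested the algorithms on language models. The lower bounds use a number of concepts that grows with the budget. Finally, when $\gamma<1/2$ and $1/\gamma$ is not an integer, Theorem 4.2 brackets the optimal exponent without determining it.

## A Proofs

### A.1 Limits that apply to oracles

**Proof of Propositions 3.1 and 3.2.** Testing $C\succeq\gamma I$ on an indicator gives $C(k,k)\ge\gamma$. Without drift, refinement therefore keeps the teacher's concept with probability at least $\gamma$. This proves the first claim.

For the remaining claims, let the source concept $(j,s)$ be uniform on $[J]\times\{\pm1\}$. Set $Y=(j,s)$ and $Z=(j,s\xi)$, where $\xi$ is an independent sign with mean $\sqrt\gamma$. The eigenvalues of $C$ are $1$ and $\gamma$.

Draw independent fair signs $s_1,\dots,s_J$, and let the target be uniform on $\{(j,s_j):j\in[J]\}$. With probability at least $1-m^2/J$, the weak labels have distinct indices $j$. On that event, any given label has posterior probability at least $(1-\sqrt\gamma)/2$ of lying outside the target's support. Some choice of signs therefore gives total variation distance at least $(1-m^2/J)(1-\sqrt\gamma)/2$. This exceeds $(1-\gamma)/4$ for large $J$.

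For Proposition 3.2, take $J=1$, the losses $\pm s$, and the two targets with $\mathbb E_Qs=\pm\mu$. The wrong choice costs $2\mu$. If $\mu=\epsilon$, the learner must distinguish coins with means $\pm\sqrt\gamma\,\epsilon$, which takes $\Omega(1/(\gamma\epsilon^2))$ flips. If $\mu=\delta/\sqrt\gamma$, a teacher that outputs fair coins has drift $\delta$ under both targets and carries no information. ∎

### A.2 Upper bounds

**Proof of Proposition 3.3.** Let $S=\sum_jh_jf(x,Y_j)$ be the output of one run, and let $\bar f(k)=\mathbb E[f(x,Y)|x,k]$. The concepts used in successive calls form a Markov chain with matrix $C$, started from $p(\cdot|Z_0)$. Hence
$$\mathbb E[S\mid x,Z_0]=(Ah(C)\bar f)(Z_0).\tag{1}$$
The teacher's density ratio is $q(z)/p(z)=Aw+\phi$, where $\phi=(q-\bar q)/p$. The target risk at $x$ is $\langle w,\bar f\rangle$. So
$$\mathbb E[S\mid x]-\langle w,\bar f\rangle=-\langle F(C)w,\bar f\rangle+\langle\phi,Ah(C)\bar f\rangle .$$
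We have $\|\bar f\|\le1$ and $\|Ah(C)\bar f\|^2=\langle\bar f,Ch(C)^2\bar f\rangle\le\Gamma^2$. Cauchy–Schwarz gives the bias bound.

Since $q(z)\le Wp(z)$, the second moment of (1) under $Q$ is at most $W\Gamma^2$. Also $\mathbb ES^2\le\|h\|_1^2$. The law of total variance finishes the proof. ∎

**Proof of Lemma 3.4.** The map $\psi(t)=(t_1-t)/(1-t_1t)$ is an involution of the unit disc. It sends $[t_1,1]$ onto $[-1,0]$ and $[t_0,t_1]$ onto $[0,\rho]$, with $\psi(t_0)=\rho$. Recall that $\arctan$ maps the disc onto the strip $|\Re u|<\pi/4$.

(a) Let $L=\log(8e/\epsilon)/\arctan\sqrt\rho$, so that $L>2$. Put
$$H(u)=\cosh\big(L\arctan\sqrt u\big).$$
This expression is even in $\sqrt u$, so $H$ is analytic in the disc, where $|H|\le e^{\pi L/4}$. On $(-1,0]$ it is the cosine of a real number. On $[0,1)$ it is positive and increasing. Define
$$F_0(t)=\frac{H((1-1/L)\psi(t))}{H((1-1/L)\rho)} .$$
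Since $\sqrt{(1-1/L)\rho}\ge\sqrt\rho-1/L$, the denominator is at least $\frac12e^{L\arctan\sqrt\rho-1}=4/\epsilon$. Thus $F_0(t_0)=1$, $|F_0|\le\epsilon/4$ on $[t_1,1]$, and $|F_0|\le1$ on $[t_0,1]$.

For a small $c=c(t_1)>0$, we have $(1-1/L)|\psi(t)|<1$ whenever $|t|\le1+c/L$. On that disc, $F_0$ is analytic and bounded by $B_0=\frac\epsilon4(8e/\epsilon)^{1/\beta}$. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $B_0(1+c/L)^{-j}$.

These moduli sum to $O(B_0L)$, and their tail beyond some degree $O(L^2)$ is at most $\epsilon/4$. Truncate there, and add a constant of modulus at most $\epsilon/4$ to restore $F(t_0)=1$.

(b) On the half-disc $\{|s|<1,\ \Re s>0\}$, the function $\log|F(\psi(s^2))|$ is subharmonic and bounded above. It is at most $\log\max_{[t_1,1]}|F|$ on the diameter, and at most $\log\max_{|t|=1}|F|$ on the arc. The bounded harmonic function $\frac4\pi\Re\arctan s$ equals $0$ on the diameter and $1$ on the arc. The maximum principle at $s=\sqrt\rho$ gives the claim. ∎

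**Proof of Lemma 3.5.** Write $p_k$ for the density of $Z$ given $k$.

*Components are separated.* For $k\ne k'$, take $g=\mathbf 1_k/p(k)-\mathbf 1_{k'}/p(k')$. Then $Ag=(p_k-p_{k'})/p(z)$, which lies in $[-1/p(k'),\,1/p(k)]$. Splitting the integral according to its sign,
$$\|Ag\|^2=\int(p_k-p_{k'})\,Ag\,dz\le\mathrm{TV}(p_k,p_{k'})\Big(\frac1{p(k)}+\frac1{p(k')}\Big)=\mathrm{TV}(p_k,p_{k'})\,\|g\|^2 .$$
Hence $\mathrm{TV}(p_k,p_{k'})\ge\gamma$, and so $\int\sqrt{p_kp_{k'}}\le\sqrt{1-\gamma^2}$.

*Posteriors concentrate.* Let $k\sim p$ and $v\sim p_k^{\otimes\ell}$. Consider the following decoder. List every concept that has posterior probability at least $\gamma/2$ given some single label in the first half of $v$. Among these at most $\ell/\gamma$ concepts, maximize the likelihood of the second half.

Since $\mathbb E[p(k|Z)\mid k]=C(k,k)\ge\gamma$, each label puts $k$ on the list with probability at least $\gamma/2$. A fixed wrong concept has likelihood at least that of $k$ on the second half with probability at most $(1-\gamma^2)^{\ell/4}$. The decoder therefore errs with probability at most $\pi_\ell=(1+\ell/\gamma)e^{-\gamma^2\ell/4}$. The Bayes decoder does at least as well, so
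$$\mathbb E[1-p(k|v)]=\mathbb E\Big[1-\sum_jp(j|v)^2\Big]\le2\,\mathbb E\big[1-\max_jp(j|v)\big]\le2\pi_\ell.\tag{2}$$

*The comparison.* Condition on the two concepts $k,k'$ and on $v,v'$. Put $\xi=1-p(k|v)$ and $\xi'=1-p(k'|v')$. The list $v''$ has density $r_0=p_{k'}^{\otimes\ell}$. The test compares its predictive densities $r=p(\cdot|v)$ and $r'=p(\cdot|v')$, which satisfy $\mathrm{TV}(r,p_k^{\otimes\ell})\le\xi$ and $\mathrm{TV}(r',r_0)\le\xi'$.

If $k=k'$, an error requires $r<\frac34r_0$ or $r'>\frac54r_0$ at $v''$. These events have probabilities at most $4\xi$ and $4\xi'$.

If $k\ne k'$, an error requires $r'<\frac34r_0$ or $r\ge\frac38r_0$. The first event has probability at most $4\xi'$. The second has probability at most $\frac83\int\min(r,r_0)\le\frac83\big(\xi+(1-\gamma^2)^{\ell/2}\big)$.

In either case the error probability is at most $4(\xi+\xi'+\pi_\ell)$. By (2) and the bound on the marginals, $\mathbb E\xi$ and $\mathbb E\xi'$ are at most $2W'\pi_\ell$. Since $W'\ge1$, the lemma follows. ∎

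**Proof of Theorem 4.1(1).** Apply Lemma 3.4(a) with $t_0=0$, $t_1=\gamma$ and tolerance $\epsilon'=\epsilon/(4\sqrt W)$. Let $D=\deg F$ and $h=(1-F)/\lambda$. Then $\|h\|_1\le\|F\|_1$.

Markov's inequality for polynomials says that $\max_{[0,1]}|F'|\le2D^2\max_{[0,1]}|F|$. So on $[0,1]$ we have $|h|\le4D^2$ and $\lambda h^2=|1-F||h|\le12D^2$. We may take $\Gamma=4D$. Since $\|w\|^2\le W$, Proposition 3.3 bounds the bias by $\epsilon/4+(2+\Gamma)\delta$.

Choose
$$m=\lceil256\,W\Gamma^2/\epsilon^2\rceil,\qquad N=\lceil256\,e^2\|h\|_1^2/(m\epsilon^2)\rceil.\tag{3}$$
The variance is then at most $\epsilon^2/128$, so $\hat R(f)$ is within $\epsilon/4$ of its mean with probability at least $7/8$. With probability at least $2/3$, the medians over $O(\log|\mathcal F|)$ batches are all within $\epsilon/2+(2+\Gamma)\delta$ of the true risks. Each batch uses $mND=\tilde O(\epsilon^{-2/\beta})$ calls, and $2/\beta=\alpha_S(\gamma)$. ∎

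**Proof of Theorem 4.2(1).** Replace $\gamma$ by $\min(\gamma,1/2)$, and put $t_0=-\gamma/(1-\gamma)$ and $t_1=0$.

If $\gamma<1/2$, take $F$ from Lemma 3.4(a) with tolerance $\epsilon'$. In this case $\beta=\frac4\pi\arcsin\sqrt\gamma$. If $\gamma=1/2$, take $F(t)=((1-t)/2)^{\lceil\log_2(1/\epsilon')\rceil}$ and $\beta=1$. In both cases $F(t_0)=1$, $|F|\le\epsilon'$ on $[0,1]$, $D=\deg F=\tilde O(1)$, and $\|F\|_1=\tilde O(\epsilon^{1-1/\beta})$. Set
$$h(t)=\frac{1-F(t)}{\gamma+(1-\gamma)t}=\frac{F(t_0)-F(t)}{(1-\gamma)(t-t_0)} .$$
Then $\|h\|_1\le2D\|F\|_1$ and $I-Ch(M)=F(M)$.

Suppose first that all comparisons are correct. Given the current concept $k$, the $B$ new concepts are independent draws from $C(k,\cdot)$. The signed measure in step 3 therefore has mean $M(k,\cdot)$. By induction, the run output $S=\sum_jh_j\omega_jf(x,Y_j)$ satisfies (1) with $h(M)$ in place of $h(C)$.

Next, $\Lambda=1+2(\gamma-\hat c)_+/(1-\gamma)$. Conditionally on the past, $\hat c$ has mean at least $\gamma$ and variance at most $1/(4B)$. The conditional $L^2$ norm of $\Lambda$ is thus at most $1+2/\sqrt B=1+1/D$. It follows that $\mathbb E\omega_j^2\le e^2$, and by Minkowski's inequality $\mathbb ES^2\le e^2\|h\|_1^2$.

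The proof of Proposition 3.3 now applies with $\Gamma=2/\sqrt\gamma$. With the choices (3), the bias is at most $\epsilon/4+\Gamma\delta$ and the variance is at most $\epsilon^2/128$.

It remains to control the comparisons along this ideal run. The first concept has law at most $Wp(k)$. Because $\Lambda\ge1$, the transition kernel between current concepts is at most $(C+\gamma I)/(1-\gamma)$ entrywise. Since $p(k)$ is stationary for $C$, every thread's concept has law at most $3^DWp(k)$.

A batch makes polynomially many comparisons in $1/\epsilon$. By Lemma 3.5, some $\ell=\tilde O(1)$ makes all of them correct with probability at least $7/8$. On that event the actual and ideal runs agree.

Each batch estimate is therefore within $\epsilon/2+\Gamma\delta$ of $R(f)$ with probability at least $3/4$. Take medians as before. In terms of the original $\gamma$, we have $\Gamma\le3/\sqrt\gamma$. Each run uses $\tilde O(1)$ calls, and $2/\beta=\alpha_C(\gamma)$. ∎

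### A.3 Lower bounds

**Lemma A.1.** *Let $\kappa\ge0$, let $t_1$ and $\beta$ be as in Proposition 4.3, and let $\eta\in(0,1]$ and $n\ge1$. There are points $s_1,\dots,s_d\in(t_1,1)$, not necessarily distinct, and real numbers $\nu_l$ such that*
$$\sum_l|\nu_l|=1,\qquad\sum_l\nu_l\ge\frac{\eta^\beta}{4(1+\kappa)},\qquad\Big|\sum_l\nu_l(1+\kappa s_l)s_l^j\Big|\le\eta\quad(0\le j\le n).$$

**Proof.** For a real polynomial $h$ of degree at most $n$, put $F=1-(1+\kappa t)h$ and
$$V(h)=\max_{[t_1,1]}|F|+\eta\|h\|_1 .$$
From $1=F(1)+(1+\kappa)h(1)$ we get $1\le(1+\kappa)V(h)/\eta$. Consequently
$$\max_{|t|=1}|F|\le1+(1+\kappa)\|h\|_1\le2(1+\kappa)V(h)/\eta .$$
If $\kappa>1$, apply Lemma 3.4(b) at $t_0=-1/\kappa$, where $F=1$. It gives $1\le V(h)\,(2(1+\kappa)/\eta)^\beta$. So for every $\kappa\ge0$ we have $V(h)\ge\eta^\beta/(2(1+\kappa))$.

Let $\mathcal K\subset\mathbb R\times\mathbb R^{n+1}$ be the convex hull of the vectors $\pm\big(1,((1+\kappa t)t^j)_{j\le n}\big)$ for $t\in[t_1,1]$. It is compact. By the minimax theorem,
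$$\inf_hV(h)=\inf_h\max_{(u,y)\in\mathcal K}\big\{u-\langle h,y\rangle+\eta\|h\|_1\big\}=\max\big\{u:(u,y)\in\mathcal K,\ \|y\|_\infty\le\eta\big\}.$$
A maximizer is represented by finitely many atoms with $\sum_l|\nu_l|\le1$. Halve their weights. The resulting slack lets us move the atoms slightly into the open interval. Finally, add two cancelling atoms at a common point to make $\sum_l|\nu_l|=1$. ∎

**Proof of Proposition 4.3.** Since $G$ has nonnegative entries and unit diagonal, $1\le1+\kappa\le r$. Put
$$\eta=\frac1{10\sqrt{nr}},\qquad\sigma=\frac1{\log n},\qquad\tau=e^{-(\log n)^2/4},$$
and take $(s_l,\nu_l)_{l\le d}$ from Lemma A.1.

**Step 1: Gaussian types.** A *type* is a vector $T=(T^0,\dots,T^d)$ with the standard Gaussian law $\mu$. Set $s_0=0$. Define a joint Gaussian law for a shortlist $(T_1,\dots,T_r)$ as follows. Different coordinates $l$ are independent, and $(T_1^l,\dots,T_r^l)$ has covariance
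$$\Sigma_l=(1-s_l)I+s_lG .$$
Each $\Sigma_l$ is a positive definite correlation matrix, and $\Sigma_la=(1+\kappa s_l)a$. Let $\varrho>0$ be the density of this law with respect to $\mu^{\otimes r}$.

Set $c_0=1$ and $\theta_0=0$. For $l\ge1$, set $c_l=\sqrt{|\nu_l|}$ and $\theta_l=\sigma\,\mathrm{sign}(\nu_l)\sqrt{|\nu_l|}$. Then $\|c\|_2^2=2$ and $\|\theta\|_2=\sigma$. Writing $\mathrm{clip}$ for truncation to $[-1,1]$, define
$$b(T)=\mathrm{sign}\langle c,T\rangle,\qquad w_\pm(T)=1\pm\mathrm{clip}\langle\theta,T\rangle .$$
Both $w_\pm$ are densities with respect to $\mu$, bounded by $2$. The Gaussian tail bound gives
$$\mathbb E\big(\langle\theta,T\rangle-\mathrm{clip}\langle\theta,T\rangle\big)^2\le4\sigma^2e^{-1/(2\sigma^2)}\le\tau^2.\tag{4}$$
We have $\mathbb Eb=0$ and $\mathbb E[b\langle\theta,T\rangle]=\sqrt{2/\pi}\,\langle c,\theta\rangle/\|c\|_2$. Hence $\mathbb E[bw_\pm]=\pm\Delta$, where for large $n$
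$$\Delta\ge\frac{\sigma\sum_l\nu_l}{\sqrt\pi}-\tau\ge\frac{n^{-\beta/2}}{71\,r^{3/2}\log n}-\tau>\epsilon_n.\tag{5}$$

**Step 2: a finite model.** Cut each coordinate at its Gaussian quantiles of order $i/2^J$. The resulting $K=2^{J(d+1)}$ boxes are the concepts, and each has source probability $1/K$. Let $E_J$ denote averaging over boxes under $\mu$. The two targets have concept shifts $E_Jw_\pm$. Concept $k$ deterministically emits the strong label $(k,b_J(k))$, where $b_J=\mathrm{sign}(E_Jb)$ and ties are set to $+1$.

The shortlist law assigns a probability to each tuple $(k_1,\dots,k_r)$ of boxes. Split this probability into pieces of mass exactly $\zeta$, with at most one smaller remainder. Each piece is a weak label $z$. Let $p(z)$ be its mass, and set
$$p(k|z)=\sum_ia_i\mathbf 1\{k_i(z)=k\}.$$
The implied marginal of $k$ is uniform, as required. Take $q(z|k)=p(z|k)$. There is then no drift, and
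$$q(z)=p(z)\sum_ia_i(E_Jw_\pm)(k_i(z))\le2p(z).$$

Finally, rename all concepts and weak labels by a uniformly random injection into $[N_0]$. The two losses are plus and minus the bit in the strong label. As $J\to\infty$, the target mean of that bit tends to $\pm\Delta$. By (5), for large $J$ a procedure with accuracy $\epsilon_n$ must identify the sign with probability at least $2/3$, for every naming.

We now check the spectral conditions. Let $C_\infty$ be the self-adjoint contraction on $L^2(\mu)$ with quadratic form $\mathbb E(\sum_ia_ig(T_i))^2$. The confusion matrix is $C=E_JC_\infty E_J$, restricted to functions of the box.

For $i\ne i'$, the coordinatewise correlations $s_lG_{ii'}$ between $T_i$ and $T_{i'}$ are nonnegative. The pair can therefore be realized as conditionally i.i.d. given a third Gaussian vector, so $\mathbb E\,g(T_i)g(T_{i'})\ge0$ for all $g$. This proves $C\succeq\|a\|_2^2I$.

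Put $\lambda_*=\|a\|_2^2(1+\kappa t_1)$, which is at most $1$. If $\kappa=0$, then $\mathrm{leak}(\lambda_*)=0$. Otherwise, for $l\ge1$ the coordinate $T^l$ is an eigenfunction of $C_\infty$ with eigenvalue $\lambda_l=a^\top\Sigma_la>\lambda_*$. Thus
$$\|\mathbf 1_{[0,\lambda_*)}(C)E_JT^l\|\le\frac{\|(C-\lambda_l)E_JT^l\|}{\lambda_l-\lambda_*}\le\frac{\|E_JT^l-T^l\|}{\lambda_l-\lambda_*}\longrightarrow0 .$$
Constants have eigenvalue $1$. Together with (4), this gives $\mathrm{leak}(\lambda_*)\le2\tau$ for large $J$.

**Step 3: a forest that hides the sign.** Build a finite forest of nodes and shortlists. It has $m$ *teacher trees*, each rooted at a shortlist of $r$ nodes, and $n$ *prior trees*, each rooted at one node. These nodes have depth $0$. Every node of depth $j<n$ has, for each position $i\in[r]$, $n$ child shortlists. It occupies position $i$ in these, and their other members are new nodes of depth $j+1$.

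Assign a type to every node. Relative to independent draws from $\mu$, let $\mathbb P_0$ have density $\prod_e\varrho(T_e)$, where $e$ ranges over the shortlists. Let $\mathbb P_\pm$ have density
$$\prod_e\varrho(T_e)\prod_{e\text{ a teacher root}}\ \sum_ia_iw_\pm(T_{e,i}).\tag{6}$$

*Claim. If an adaptive strategy reads $b(T_u)$ at no more than $n$ nodes $u$, its output laws under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/10+2n\tau$.*

To prove the claim, let the strategy read the real number $\langle c,T_u\rangle$, and assume it never reads a node twice. The teacher trees are i.i.d. Relabelling them in order of first use, we may assume there are at most $n$ of them.

For each teacher root, put $U=\sum_ia_i\langle\theta,T_i\rangle$. Replace its factor in (6) by $1\pm\mathrm{clip}(U)$. By (4) and the convexity of $(|x|-1)_+$, the two factors differ by at most $2\tau$ in $L^1(\mathbb P_0)$. The replacement therefore changes each of $\mathbb P_\pm$ by at most $n\tau$ in total variation.

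Under $\mathbb P_0$ all types are jointly Gaussian, and
$$\operatorname{Var}U=\|a\|_2^2\sum_l\theta_l^2(1+\kappa s_l)\ge\sigma^2/r .$$
At root position $i$ we have $\operatorname{Cov}(U,T_i^l)=\theta_l(1+\kappa s_l)a_i$. Descending through a shortlist from position $i'$ to position $i''$ multiplies this covariance by $s_lG_{i'i''}$. The factors $a_i$ and $G_{i'i''}$ lie in $[0,1]$ and do not depend on $l$. So every node $u$ of depth $j$ in that tree satisfies
$$|\operatorname{Cov}(U,\langle c,T_u\rangle)|\le\sigma\Big|\sum_l\nu_l(1+\kappa s_l)s_l^j\Big|\le\sigma\eta .$$

Regressing on the root variable $U_{(u)}$ of the tree containing $u$, we obtain
$$\langle c,T_u\rangle=\chi_uU_{(u)}+V_u+T_u^0,\qquad\chi_u^2\operatorname{Var}U\le r\eta^2.\tag{7}$$
In prior trees the first term is absent. The three families $(U)$, $(V_u)$ and $(T_u^0)$ are independent, and the $T_u^0$ are i.i.d. standard normal. The factors $1\pm\mathrm{clip}(U)$ change only the law of the $U$'s. Since $\mathrm{clip}$ is odd, they also preserve $\mathbb EU^2$.

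Compare this with a reference experiment in which the strategy reads $V_u+T_u^0$ instead. Its output law does not depend on the sign. Given all $U$'s and $V$'s, each new reading in either experiment is normal with variance one, and the two means differ by $\chi_uU_{(u)}$. The chain rule for relative entropy gives
$$\mathrm{KL}(\text{reference}\,\|\,\pm)\le\tfrac12\,\mathbb E_{\rm ref}\sum_{u\text{ read}}\chi_u^2U_{(u)}^2\le\tfrac12nr\eta^2 .$$
The last step uses (7) and the fact that, in the reference experiment, the nodes read are independent of the $U$'s. By Pinsker's inequality, each sign is within $\sqrt{nr}\,\eta/2=1/20$ of the reference. This proves the claim.

**Step 4: prompts reveal no more than the forest.** Populate the same forest from the finite model. Teacher roots receive labels drawn from $q(z)$, and prior roots receive uniform concepts. If a node has concept $k$, each of its child shortlists at position $i$ independently receives a label from $p(z\mid k_i(z)=k)$. A label determines the concepts of the nodes in its shortlist.

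Give each node a type drawn from $\mu$ conditioned on its box. The joint density of these types is (6), with $\varrho$ and $w_\pm$ replaced by their box averages. By martingale convergence and Scheffé's lemma, this law tends to $\mathbb P_\pm$ in total variation as $J\to\infty$. In particular, with probability tending to one, all nodes have distinct concepts and $b_J=b$ at every node. For fixed $J$ and $\zeta\to0$, with probability tending to one the shortlists have distinct labels, all of mass $\zeta$.

Run the procedure on this forest. Its weak labels are those of the teacher roots, which start out exposed. Answer a call to $\texttt{Sample}$ as follows.

- For the empty prompt, take an unused prior root. Otherwise draw a concept from the posterior and take the first exposed node carrying it. If there is no such node, answer with fresh randomness.
- Return that node's strong label.
- Draw $i\sim a$, expose an unused child shortlist of the node at position $i$, and return its label.

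This has the correct law, because $p(z|k)=\sum_ia_i\,p(z\mid k_i(z)=k)$ and unused children are independent of the past given the node's concept. The forest is deep and wide enough for $n$ calls.

The procedure writes a bounded number of names in its prompts. As $N_0\to\infty$, the probability that it writes a valid name it has not yet received tends to zero.

Outside these exceptional events, a prompt containing an unreceived name has likelihood zero. For a received weak label $z$,
$$p(z|k)=\begin{cases}K\zeta a_i&\text{if $k$ occupies position $i$ in the shortlist of $z$,}\\0&\text{otherwise.}\end{cases}$$
A strong label with a received name has likelihood $0$ or $1$ under each concept, and this is determined by a bit already returned. Every score, and every posterior over nodes, is therefore a function of the shape of the forest and the answers already given.

A simulator can thus invent its own random names and reproduce the whole interaction while reading one bit per call to $\texttt{Sample}$. Choose $J$ large, then $\zeta$ small, then $N_0$ large. By the claim, the procedure's output laws under the two signs, averaged over namings, are within total variation distance
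$$1/10+2n\tau+o(1)<1/3 .$$
For some naming and sign, it therefore identifies the sign with probability less than $2/3$. ∎

**Proof of Theorem 4.1(2).** Apply Proposition 4.3 with $r=\lceil\log n\rceil$, uniform $a$, the all-ones matrix $G$, and $t_1=\gamma$. Then $\kappa=r-1$ and $\|a\|_2^2(1+\kappa t_1)\ge\gamma$. Moreover $\rho\le\gamma+1/\kappa$, so
$$\beta\le\frac2{\alpha_S(\gamma)}+O\Big(\frac1{\log n}\Big),\qquad\epsilon_n=\Omega\big(n^{-1/\alpha_S(\gamma)}(\log n)^{-5/2}\big).$$
Take $n=\lfloor(\epsilon\log^3(1/\epsilon))^{-\alpha_S(\gamma)}\rfloor$. For small $\epsilon$ we have $\epsilon_n\ge\epsilon$ and $2e^{-(\log n)^2/4}\le\epsilon^2$. The hard model then lies in $\mathcal S(\gamma,\epsilon^2)$, and $n$ calls do not suffice. ∎

**Proof of Theorem 4.2(2).** Take $t_1=0$. For fixed $a$ and $G$ with $\|a\|_2^2\ge\gamma$, Proposition 4.3 gives the lower bound $\tilde\Omega(\epsilon^{-2/\beta})$ on $\mathcal C(\gamma,0)$. If $\gamma\ge1/2$, the choice $r=1$ gives $\underline\alpha(\gamma)=2$.

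If $\gamma<1/2$, let $r=\lceil1/\gamma\rceil$ and $j=r-1\ge2$. By continuity there is $s\in(0,1]$ with $(j+s^2)/(j+s)^2=\gamma$. Put
$$a=\frac{(1,\dots,1,s)}{j+s},\qquad g=\frac{(j-1)s}{j-s^2}\in(0,1].$$
Let $G$ be the Gram matrix of $j$ copies of one unit vector and one further unit vector having inner product $g$ with it. Then $\|a\|_2^2=\gamma$, and direct multiplication gives
$$Ga=(1+\kappa)a,\qquad\kappa=\frac{j(j-1)}{j-s^2}>j-1\ge1 .$$
The resulting exponent is
$$\underline\alpha(\gamma)=\frac{\pi}{2\arctan(\kappa^{-1/2})}>2 .$$

The exponent $\alpha_C(\gamma)$ is the same function of $\kappa$, evaluated at $1/\gamma-1$. If $1/\gamma$ is an integer, we may take $s=1$. Then $\kappa=1/\gamma-1$ and the two exponents agree. In general $\kappa>1/\gamma-2$, and this increasing function has derivative $O(\kappa^{-1/2})$ on $[1,\infty)$. Hence $\underline\alpha(\gamma)\ge\alpha_C(\gamma)-O(\sqrt\gamma)$. ∎
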